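\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\IK}{\mathsf{IK}}
\newcommand{\nIK}{\mathsf{nIK}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\IMP}{\supset}
\newcommand{\IFF}{\leftrightarrow}
\newcommand{\DIA}{\Diamond}
\newcommand{\RR}{\hat{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\height}{\mathrm{height}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\st}{\mathrm{st}}

\title{Nested Sequents and Decidability for Intuitionistic~Horn~Modal~Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
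\maketitle

\begin{abstract}
Marin and Padhiar eliminate cuts for the quasi-transitivity axioms $\DIA^nA\IMP\DIA A$ by means of a structural rule that stretches an edge of a nested sequent. We use stretching to settle two decision problems for intuitionistic modal logics.
(i)~With one modality, Simpson's logic of any finite set of equality-free universal Horn conditions, with or without seriality, is decidable, uniformly in the conditions. This covers every extension of $\IK$ by finitely many path axioms, each taken with its dual.
(ii)~With several modalities, and without converse or seriality, we determine exactly which regular sets of quasi-transitivity conditions give a decidable logic. Classically they all do. Intuitionistically, the single condition $xR_by\wedge yR_az\IMP xR_bz$ gives an undecidable logic.
\end{abstract}

\section{Introduction}

Intuitionistic modal logics have a well-developed proof theory. Simpson~\cite{simpson} associates a logic $\IK(\T)$ with a first-order theory $\T$ of the accessibility relation, by reading the usual semantics of $\Box$ and $\DIA$ in intuitionistic first-order logic. He gives cut-free labelled systems for all geometric theories. Nested sequent systems are available for the intuitionistic $\mathsf{S5}$ cube~\cite{strassburger} and, building on Gor\'e, Postniece and Tiu~\cite{gpt}, for all \emph{path axioms} $\DIA^nA\IMP\Box^l\DIA A$~\cite{lyon21}.

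Proof search in these systems need not terminate, and decidability has been obtained a few logics at a time. It has long been known for $\mathsf{IS5}$, and Simpson proved it for the combinations of seriality, reflexivity and symmetry. The transitive logics remained open for three decades. The logic $\mathsf{IS4}$ was treated by Girlando, Kuznets, Marin, Morales and Stra{\ss}burger~\cite{is4}, and procedures for $\mathsf{IK4}$ were given in 2026 by Piazza~\cite{piazza} and by Girlando, Kuznets, Marin and Stra{\ss}burger~\cite{ik4}. See~\cite{sato} for a survey. We know of no such result for $\DIA^3A\IMP\DIA A$.

For classical modal logic there are two general theorems. With one modality, the logic of any finite set of equality-free universal Horn conditions is decidable. This was conjectured by Hemaspaandra and Schnoor~\cite{hs} and proved by Michaliszyn and Otop~\cite{mo}. With several modalities, every regular grammar logic is decidable~\cite{demri,ddn}. For intuitionistic grammar logics, Lyon~\cite{lyon25} showed that validity is undecidable when the grammar is part of the input. His proof embeds the classical logics, so it says nothing about regular grammars. In~\cite{lyon26} he proposes extending terminating proof search to classes of intuitionistic grammar logics.

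We find out what becomes of both theorems in the intuitionistic setting.
\begin{enumerate}
\item[(i)] The first survives. With one modality, a single algorithm decides $\IK(\T)$ for all finite sets $\T$ of equality-free universal Horn conditions, with or without seriality (Theorem~\ref{thm:one}).
\item[(ii)] The second fails, and we give the exact boundary for logics without converse or seriality. The logic of a regular grammar is decidable if and only if every loop of the grammar contains an edge that can be stretched around that loop (Theorem~\ref{thm:many}). This can be tested on automata for the grammar.
\end{enumerate}

Our starting point is the work of Marin and Padhiar~\cite{mp} on the classical \emph{quasi-transitivity} axioms $\DIA^nA\IMP\DIA A$. Their cut-elimination rests on a structural rule that stretches an edge of a nested sequent into a path, and their \emph{completion} computes the permitted lengths, namely $1+m(n-1)$ for a single axiom. They treat quasi-transitivity as a test case for path axioms. It turns out to be the general case: a Horn theory of one relation either moves formulas by at most one level of nesting, or entails a quasi-transitivity condition away from the root and the leaves.

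The idea of giving the provable nested sequents a finite basis by Kruskal's theorem is Piazza's~\cite{piazza}. That theorem had earlier been applied to products with expanding domains~\cite{gkwz}. The distinction between Horn theories that do and do not force long edges appears in the classical analysis~\cite{mo}. The condition on loops in (ii) is a relative form of a condition from the theory of well-quasi-orders on words~\cite{beh,kk}. We make no claims about complexity or the finite model property.

Section~\ref{sec:prelim} sets up the logics and their nested sequent systems, and Section~\ref{sec:decision} gives a general decision procedure. Sections~\ref{sec:one} and~\ref{sec:many} prove (i) and~(ii).

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
Let $\Sigma$ be a finite non-empty set of \emph{modalities}. \emph{Formulas} are built from atoms and $\bot$ using $\wedge$, $\vee$, $\IMP$ and $\Box_a$, $\DIA_a$ for $a\in\Sigma$. We write $\md(A)$ for the modal depth of $A$. For a word $u=a_1\dots a_n$ we write $\Box_u$ for $\Box_{a_1}\dots\Box_{a_n}$. The first-order translation $A(x)$ reads atoms as unary predicates, commutes with the propositional connectives, and has
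\[
(\Box_aA)(x)=\forall y\,(xR_ay\IMP A(y)),\qquad
(\DIA_aA)(x)=\exists y\,(xR_ay\wedge A(y)).
\]
\end{definition}

\begin{definition}\label{def:horn}
A \emph{Horn clause} is the universal closure of $\alpha_1\wedge\dots\wedge\alpha_m\IMP\beta$, where $m\geq0$ and each $\alpha_i$ has the form $xR_ay$. Either $\beta$ has this form too, and the clause is \emph{definite}, or $\beta=\bot$, and it is \emph{negative}. A \emph{Horn theory} $\T$ is a finite set of Horn clauses, possibly together with \emph{seriality} axioms $\forall x\exists y\,xR_ay$. The logic $\IK(\T)$ is the set of formulas $A$ such that $\forall x\,A(x)$ follows from $\T$ in intuitionistic first-order logic.
\end{definition}

\begin{definition}
A \emph{graph} $G$ is a set of nodes with a set of directed $a$-edges for each $a\in\Sigma$. Its \emph{completion} $\hat G$ is the least graph on the same nodes that contains $G$ and satisfies the definite clauses of $\T$. We write $x\RR_ay$ for the $a$-edges of $\hat G$.
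\end{definition}

The completion of a finite graph is computable. Induction on the generation of edges gives two further facts.
\begin{enumerate}
\item[(C1)] Every homomorphism $G\to\hat H$ is a homomorphism $\hat G\to\hat H$.
\item[(C2)] Every edge of $\hat G$ lies in the completion of a finite subgraph of $G$.
\end{enumerate}

A \emph{tree} is rooted, with edges directed away from the root, each carrying one modality. The \emph{depth} of a node is its distance from the root. Its \emph{height} is the length of the longest path starting from it. If $y$ is $x$ or a descendant of $x$, then $\word(x,y)\in\Sigma^*$ is the word on the path from $x$ to $y$.

\begin{definition}
A \emph{nested sequent} $t;\Gamma\Rightarrow x{:}C$ consists of a finite tree $t$, a finite set $\Gamma$ of \emph{input} formulas $y{:}A$ placed at nodes of $t$, and one \emph{output} formula $C$ placed at a node $x$. The system $\nIK(\T)$ is given in Figure~\ref{fig:rules}. A formula $A$ is \emph{provable} if the sequent $S_A$, which has one node, no input and output $A$, has a finite proof.
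\end{definition}

\begin{figure}[t]
\centering
\begin{tabular}{lll}
rule & condition & premisses\\ \hline
$\mathsf{id}$ & $C$ is an atom and $x{:}C\in\Gamma$ & none\\
$\bot^\bullet$ & $y{:}\bot\in\Gamma$ & none\\
$\mathsf{neg}$ & $\hat t$ violates a negative clause of $\T$ & none\\
$\wedge^\bullet$ & $y{:}A\wedge B\in\Gamma$ & $+\,y{:}A$, $+\,y{:}B$\\
$\wedge^\circ$ & $C=A\wedge B$ & $\Rightarrow x{:}A\ \mid\ \Rightarrow x{:}B$\\
$\vee^\bullet$ & $y{:}A\vee B\in\Gamma$ & $+\,y{:}A\ \mid\ +\,y{:}B$\\
$\vee^\circ_i$ & $C=A_1\vee A_2$ & $\Rightarrow x{:}A_i$\\
$\IMP^\bullet$ & $y{:}A\IMP B\in\Gamma$ & $\Rightarrow y{:}A\ \mid\ +\,y{:}B$\\
$\IMP^\circ$ & $C=A\IMP B$ & $+\,x{:}A$, $\Rightarrow x{:}B$\\
$\Box^\bullet$ & $y{:}\Box_aA\in\Gamma$ and $y\RR_az$ & $+\,z{:}A$\\
$\Box^\circ$ & $C=\Box_aA$ & new $a$-child $z$ of $x$, $\Rightarrow z{:}A$\\
$\DIA^\bullet$ & $y{:}\DIA_aA\in\Gamma$ & new $a$-child $z$ of $y$, $+\,z{:}A$\\
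$\DIA^\circ$ & $C=\DIA_aA$ and $x\RR_az$ & $\Rightarrow z{:}A$\\
$\mathsf d$ & $\T$ contains seriality for $a$ & new $a$-child of some node
\end{tabular}
\caption{System $\nIK(\T)$. The conclusion is always $t;\Gamma\Rightarrow x{:}C$, and a premiss is described by how it differs: $+$ adds an input and $\Rightarrow$ replaces the output. A bar separates two premisses.}
\label{fig:rules}
\end{figure}

We name the nodes instead of writing brackets. Otherwise this is essentially the system of~\cite{simpson,lyon21}. We first show that one general structural rule is admissible.

\begin{definition}
Let $S=(t;\Gamma\Rightarrow x{:}C)$ and $S'=(t';\Gamma'\Rightarrow x'{:}C)$. We write $S\sqsubseteq S'$ if there is a homomorphism $f\colon t\to\hat{t'}$ with $f(x)=x'$ such that $y{:}A\in\Gamma$ implies $f(y){:}A\in\Gamma'$.
\end{definition}

Passing from $S$ to $S'$ subsumes weakening, contraction and, for quasi-transitive theories, the rules $\boxtimes_{\mathsf kn}$ of~\cite{mp}.

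\begin{proposition}\label{prop:adm}
If $S$ is provable and $S\sqsubseteq S'$, then $S'$ is provable.
\end{proposition}
\begin{proof}
We use induction on the proof of $S$. By (C1), its last rule applies to $S'$ at the images under $f$ of the nodes involved. If the rule creates a node, we extend $f$ by sending the new node to the new node. Each premiss for $S$ is then $\sqsubseteq$ the corresponding premiss for $S'$.
\end{proof}

The next theorem is essentially Simpson's. We include a proof for our formulation.

\begin{theorem}\label{thm:complete}
Let $\T$ be a Horn theory. Then $A\in\IK(\T)$ iff $A$ is provable in $\nIK(\T)$.
\end{theorem}
\begin{proof}
Read a sequent as saying that $C(x)$ follows intuitionistically from $\T$, the edges of $t$ and the translations of the inputs. Every rule is sound for this reading.

For completeness, a \emph{state} is a pair $s=(t,\Gamma)$ in which $t$ and $\Gamma$ may be countably infinite, with nodes taken from a fixed uncountable set. Write $s\vdash x{:}C$ if the sequent with output $x{:}C$ on some finite part of $s$ is provable. By Proposition~\ref{prop:adm} and (C2), the relation $\vdash$ is closed under the rules. Call $s$ \emph{saturated} if:
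\begin{itemize}
\item neither $\bot^\bullet$ nor $\mathsf{neg}$ applies;
\item for each instance of $\wedge^\bullet,\vee^\bullet,\Box^\bullet,\DIA^\bullet,\mathsf d$, the material added by one of its premisses is already present, up to the name of the new node;
\item if $y{:}B\IMP B'\in\Gamma$ and $s\vdash y{:}B$, then $y{:}B'\in\Gamma$.
\end{itemize}
Suppose $s\nvdash x{:}C$. Each single requirement of the last two kinds can be met by an extension that keeps $x{:}C$ unprovable. The union of a fair sequence of such extensions is a saturated $s'\supseteq s$ with $s'\nvdash x{:}C$.

The saturated states, ordered by inclusion, form a first-order Kripke model. At $(t,\Gamma)$ the structure is $\hat t$, and $p(y)$ holds iff $y{:}p\in\Gamma$. Every state forces $\T$. We claim that, for $s=(t,\Gamma)$,
\[
y{:}B\in\Gamma\ \Longrightarrow\ s\Vdash B(y)\ \Longrightarrow\ s\vdash y{:}B .
\]
Both implications are proved together by induction on $B$. The first follows from saturation. The second is trivial for $\bot$, and follows from $\mathsf{id},\wedge^\circ,\vee^\circ_i,\DIA^\circ$ for atoms, $\wedge$, $\vee$ and $\DIA_a$. If $B$ is an implication or a box and $s\nvdash y{:}B$, then the premiss of $\IMP^\circ$ or $\Box^\circ$ is unprovable. Saturating it gives an extension of $s$ which witnesses $s\nVdash B(y)$.

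If $A$ is not provable, saturating $S_A$ therefore gives a state that does not force $A$ at its root.
\end{proof}

We use three standard results. The monadic second-order (MSO) theory of finite trees is decidable~\cite{tw}; our trees are coded as binary trees in the usual way. The MSO theory of $\mathbb N$ with successor is decidable~\cite{buchi}. The third is Friedman's extension of Kruskal's theorem~\cite{kruskal}, which we need in the following weak form.

\begin{theorem}[Friedman, see~\cite{gap}]\label{thm:gap}
Let $t_0,t_1,\dots$ be finite rooted trees whose nodes are labelled in a fixed finite linear order. There are $i<j$ and a label-preserving map $f\colon t_i\to t_j$ such that, for every edge $(x,y)$ of $t_i$:
\begin{enumerate}
\item $f(y)$ is a proper descendant of $f(x)$;
\item every node strictly between $f(x)$ and $f(y)$ has a label at least that of $y$.
\end{enumerate}
\end{theorem}

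\section{Decision Procedure}\label{sec:decision}

\subsection{Completion and Stretching}

We isolate what the procedure needs from a theory. A \emph{coloured} tree has its nodes coloured from a finite set.

\begin{definition}
A \emph{stretching} for a Horn theory $\T$ and a formula $A$ consists of MSO formulas that define a class $\CC$ of finite trees and, on each tree in $\CC$, binary relations $E_a$ for $a\in\Sigma$. An \emph{$E$-map} is a map between trees that sends $a$-edges into $E_a$. We require the following.
\begin{enumerate}
\item[(S1)] If $A$ is provable, then it has a proof all of whose trees are in $\CC$.
\item[(S2)] $E_a\subseteq\RR_a$ on every tree in $\CC$.
\item[(S3)] For every finite set of colours and every infinite sequence $t_0,t_1,\dots$ of coloured trees from $\CC$, there are $i<j$ and a colour-preserving $E$-map $t_i\to t_j$.
\end{enumerate}
\end{definition}

By (S3), every set of coloured trees from $\CC$, over fixed colours, has a \emph{finite basis}: a finite subset such that every member receives a colour-preserving $E$-map from a member of the subset. Otherwise we could successively choose members that receive no such map from any earlier choice.

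The relations $E_a$ may be much smaller than the completion. They still yield a finite description of it.

\begin{lemma}\label{lem:mso}
From $\T$ and a stretching one can compute MSO formulas that define the relations $\RR_a$ on all trees in $\CC$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the decidable set of tuples $(s,a,x,y)$ with $s\in\CC$ and $x\RR_ay$ in $\hat s$. For a finite $\mathcal F\subseteq\mathcal E$ and $t\in\CC$, let $\rho^{\mathcal F}_a$ consist of the pairs $(f(x),f(y))$, where $(s,a,x,y)\in\mathcal F$ and $f\colon s\to t$ is an $E$-map. This relation is MSO-definable, with one existential quantifier for each node of $s$. By (S2) and (C1), it is contained in $\RR_a$.

Hence the relations $\rho^{\mathcal F}_a$ and $\RR_a$ coincide on $\CC$ iff, on every $t\in\CC$, the former contain the edges of $t$ and satisfy the definite clauses. This is an MSO sentence, so we can test it for each $\mathcal F$ in turn. To see that some $\mathcal F$ passes, code $a$, $x$ and $y$ by colours and take a finite basis of $\mathcal E$.
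\end{proof}

\subsection{Decidability Theorem}

\begin{theorem}\label{thm:decide}
There is an algorithm which, given a Horn theory $\T$, a formula $A$ and a stretching for them, decides whether $A\in\IK(\T)$.
\end{theorem}
\begin{proof}
Call a sequent \emph{relevant} if its tree is in $\CC$ and its formulas are subformulas of $A$. For a finite set $\mathcal B$ of relevant sequents, let ${\uparrow}\mathcal B$ be the set of relevant $S$ such that $S_0\sqsubseteq S$ for some $S_0\in\mathcal B$. Call $\mathcal B$ a \emph{certificate} if:
\begin{enumerate}
\item[(a)] $S_A\notin{\uparrow}\mathcal B$;
\item[(b)] whenever a rule instance has a relevant conclusion and all its premisses are in ${\uparrow}\mathcal B$, its conclusion is in ${\uparrow}\mathcal B$.
\end{enumerate}

If there is a certificate, then $A$ is not provable. Indeed, by (S1) a proof could be chosen to consist of relevant sequents. By (b) all of them would lie in ${\uparrow}\mathcal B$, contradicting (a).

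Conversely, suppose that $A$ is not provable. A relevant sequent is a coloured tree, the colour of a node recording its input and output formulas. Let $\mathcal B$ be a finite basis of the provable relevant sequents. By (S2) and Proposition~\ref{prop:adm}, the set ${\uparrow}\mathcal B$ consists exactly of the provable relevant sequents. So $\mathcal B$ is a certificate.

Finally, being a certificate is decidable. Condition (a) is a finite check. For (b), represent a sequent on a tree by two sets of nodes for each subformula. Membership in ${\uparrow}\mathcal B$ and the conditions of the rules are MSO-definable by Lemma~\ref{lem:mso}. For a rule that keeps the tree, the sets representing the premisses are definable from those of the conclusion and the nodes involved. For $\Box^\circ$, $\DIA^\bullet$ and $\mathsf d$ we work in the tree of the premiss, quantify over the new leaf, and describe the conclusion by relativising to the other nodes. So (b) says that a computable MSO sentence holds in all finite trees.

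We search in parallel for a proof and for a certificate. Exactly one search succeeds, and Theorem~\ref{thm:complete} gives the answer.
\end{proof}

\section{One Modality}\label{sec:one}

In this section $\Sigma$ has one element, which we omit. We show how to compute a stretching for any Horn theory and any formula.

\begin{definition}
Regard $\mathbb Z$ as a graph with edges $(i,i+1)$. Its completion is invariant under translation, so there is a set $D\subseteq\mathbb Z$ such that $i\RR j$ iff $j-i\in D$. The theory $\T$ is \emph{flat} if $D\subseteq\{-1,0,1\}$.
\end{definition}

\begin{definition}
The \emph{types} of a node $x$ in a coloured tree are defined as follows. The type $\tp_0(x)$ is the colour of $x$. The type $\tp_{j+1}(x)$ is the pair of this colour and the set $\{\tp_j(y): y\text{ a child of }x\}$.
\end{definition}

For fixed colours and fixed $j$ there are finitely many types. Suppose $\tp_j(x)=\tp_j(x')$. By induction on $j$, the assignment $x\mapsto x'$ extends to a colour-preserving homomorphism on the descendants of $x$ at distance at most $j$.

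\subsection{Quasi-transitivity from Horn Clauses}

The lengths in the next lemma are those of the completion of $\{n\}$ in~\cite{mp}, together with $1$.

\begin{lemma}\label{lem:margin}
It is decidable whether $\T$ is flat. If it is, one can compute $D$. If it is not, one can compute $n\geq2$ and $h\geq0$ with the following property. In every tree, $x\RR y$ holds whenever $\depth(x)\geq h$, $\height(y)\geq h$, and $y$ is a descendant of $x$ at distance $1+m(n-1)$ for some $m\geq0$.
\end{lemma}
\begin{proof}
There are four sets $D'$ with $1\in D'\subseteq\{-1,0,1\}$. For each, Presburger arithmetic decides whether the relation $j-i\in D'$ satisfies the definite clauses. The theory is flat iff one of them does, and $D$ is then the least such set.

Suppose that $\T$ is not flat, and take $d\in D$ with $|d|\geq2$. The map $i\mapsto di$ is a homomorphism $\mathbb Z\to\hat{\mathbb Z}$. By (C1) it sends the edge $0\RR d$ to an edge, so $d^2\in D$. By (C2) there are therefore $n\geq2$ and $h$ such that $0\RR n$ holds in the completion of the finite path $I=\{-h,\dots,n+h\}$. We find such a pair by search.

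The property is proved by induction on $m$. For $m=0$, the pair $(x,y)$ is an edge. For $m>0$, let $z$ be the ancestor of $y$ at distance $n-1$. Then $x\RR z$ by the inductive hypothesis. List the $h$ nearest ancestors of $x$ from the top down, then $x$, then the path from $z$ to $y$, then $h$ further nodes on a path below $y$. This is a homomorphism from $I$ to the completion of the tree, with $0\mapsto x$ and $n\mapsto y$. So $x\RR y$ by (C1).
\end{proof}

\begin{proposition}\label{prop:long}
If $\T$ is not flat, then one can compute a stretching for $\T$ and any formula.
\end{proposition}
\begin{proof}
Let $\CC$ be the class of all finite trees. Let $E$ consist of the edges and the pairs $(x,y)$ described in Lemma~\ref{lem:margin}. It is MSO-definable, and (S1) and (S2) hold.

For (S3), the \emph{trunk} of a coloured tree is the subtree formed by the root and the nodes of height at least $h$. Label each node $x$ of the trunk by
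\[
\bigl(\tp_h(x),\ \min(\depth(x),h+1),\ \depth(x)\bmod(n-1)\bigr),
\]
where the type is computed in the whole tree. Given an infinite sequence of coloured trees, Theorem~\ref{thm:gap} provides $i<j$ and a label-preserving map $f$ from the trunk of $t_i$ to that of $t_j$ which sends children to proper descendants.

Let $(x,y)$ be an edge of the trunk of $t_i$. If $\depth(x)<h$, then $f$ preserves the depths of $x$ and $y$, so $(f(x),f(y))$ is an edge. Otherwise $\depth(f(x))\geq h$. The node $f(y)$ is in the trunk and is not the root, so its height is at least $h$. Its distance from $f(x)$ is positive and congruent to $1$ modulo $n-1$. In both cases $(f(x),f(y))\in E$.

The remaining nodes of $t_i$ form subtrees of height less than $h$, each hanging from a node $x$ of the trunk. Since $\tp_h(x)=\tp_h(f(x))$, we can extend $f$ to them, preserving edges and colours.
\end{proof}

\subsection{Flat Theories}

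For flat theories we bound the depth of sequents. Seriality needs some care, because nodes without formulas can contribute edges to the completion. For $\ell\leq\infty$, let $t^\ell$ be the tree $t$ with a new path of length $\ell$ attached below each node.

\begin{lemma}\label{lem:rays}
Let $\T$ be flat.
\begin{enumerate}
\item In every tree, $x\RR y$ implies $|\depth(x)-\depth(y)|\leq1$.
\item From $\T$ and $k$ one can compute a finite $\ell$ such that, for all finite trees $t$ of depth at most $k$ and all $x,y\in t$, if $x\RR y$ holds in $t^\infty$, then it holds in $t^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from (C1), since $\depth$ is a homomorphism to $\mathbb Z$.

For the second, suppose that two sibling subtrees of $t$ are isomorphic and contain neither $x$ nor $y$. Deleting one of them gives a retract of $t$. The inclusion and the retraction extend to the attached paths, so the deletion does not change whether $x\RR y$ holds in $t^\ell$, for any $\ell\leq\infty$. We may therefore consider only the triples $(t,x,y)$ that admit no such deletion. By induction on $k$, these can be listed in a finite list, up to isomorphism.

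Fix such a triple. The nodes of $t^\infty$ are pairs $(z,i)$ with $z\in t$ and $i\in\mathbb N$. By the first claim, the completion relates $(z,i)$ to $(z',i')$ only if $|i-i'|\leq k+1$. A relation with this property is coded by finitely many subsets of $\mathbb N$. The completion is the least such relation that contains the edges and satisfies the definite clauses. So whether $x\RR y$ holds in $t^\infty$ is expressed by an MSO sentence about $\mathbb N$, and is decidable. If it holds, a search finds a sufficient finite length, by (C2). We take the maximum over the list.
\end{proof}

\begin{proposition}\label{prop:flat}
If $\T$ is flat, then one can compute a stretching for $\T$ and any formula $A$.
\end{proposition}
\begin{proof}
Let $k=\md(A)$. We take for $\CC$ the trees of depth at most $k+\ell$, with $\ell$ chosen below, and for $E$ the edge relation. Then (S2) is trivial. Condition (S3) holds because two trees of any infinite sequence have the same type $\tp_{k+\ell}$ at the root. It remains to ensure (S1).

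By Lemma~\ref{lem:rays}(1) and inspection of the rules, every $y{:}B$ in a proof of $A$ satisfies $\depth(y)+\md(B)\leq k$. Without seriality, every node carries a formula when it is created, so $\ell=0$ will do.

Suppose that $\T$ contains seriality. Knowing $D$, we can decide whether $\hat{\mathbb Z}$ violates a negative clause. If so, we find $\ell$ such that the completion of a path of length $\ell$ does. Then $A$ is proved by $\ell$ instances of $\mathsf d$ and one of $\mathsf{neg}$.

If not, the rule $\mathsf{neg}$ has no instances, as every tree maps to $\mathbb Z$. Take $\ell$ from Lemma~\ref{lem:rays}(2). In a proof of $A$, replace each tree $t$ by $s^\ell$, where $s$ is $t$ truncated at depth $k$. No formula is lost. There is a homomorphism $t\to s^\infty$ fixing $s$, so the conditions of $\Box^\bullet$ and $\DIA^\circ$ hold in $s^\infty$, and hence in $s^\ell$. An instance of $\mathsf d$ that created a node deeper than $k$ becomes a repetition and is removed. The path of length $\ell$ below the root, and below each other node as it is created, is supplied by $\ell$ instances of $\mathsf d$. The result is a proof of $A$ within $\CC$.
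\end{proof}

\begin{theorem}\label{thm:one}
There is an algorithm which, given a formula $A$ with one modality and a finite set $\T$ of equality-free universal Horn clauses in one binary relation, with or without seriality, decides whether $A\in\IK(\T)$.
\end{theorem}
\begin{proof}
Decide whether $\T$ is flat by Lemma~\ref{lem:margin}. Compute a stretching by Proposition~\ref{prop:long} or~\ref{prop:flat}, and apply Theorem~\ref{thm:decide}.
\end{proof}

\begin{corollary}
Every extension of $\IK$ by finitely many path axiom schemes
\[
(\DIA^nA\IMP\Box^l\DIA A)\wedge(\DIA^l\Box A\IMP\Box^nA)\qquad(n,l\geq0),
\]
with or without $\DIA\top$, is decidable. This includes all logics of the intuitionistic $\mathsf{S5}$ cube.
\end{corollary}
\begin{proof}
Simpson~\cite[Chapter~6]{simpson} proves that such an extension is $\IK(\T)$, where $\T$ consists of the corresponding clauses $xR^ly\wedge xR^nz\IMP yRz$, together with seriality if $\DIA\top$ is present; see also~\cite{lyon21}.
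\end{proof}

\section{Several Modalities}\label{sec:many}

With several modalities, a quasi-transitivity axiom has the form $\DIA_{a_1}\dots\DIA_{a_n}A\IMP\DIA_aA$. One modality can now carry formulas along a path whose own edges cannot be stretched. We show that, for regular sets of axioms, this is the only obstacle to decidability.

\begin{definition}
A \emph{grammar} $\X$ is a finite set of productions $a\to a_1\dots a_n$ over $\Sigma$, with $n\geq0$. We identify it with the Horn theory consisting of the clauses
\[
x_0R_{a_1}x_1\wedge\dots\wedge x_{n-1}R_{a_n}x_n\IMP x_0R_ax_n .
\]
We write $u\to^*v$ if $u$ rewrites to $v$ in zero or more steps, and put $L_a=\{v\in\Sigma^*:a\to^*v\}$. The grammar is \emph{regular} if every $L_a$ is a regular language.
\end{definition}

In a tree, $x\RR_ay$ holds iff $y$ is $x$ or a descendant of $x$ and $\word(x,y)\in L_a$. Indeed, these pairs are forced by the clauses and are closed under them.

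\begin{definition}
Let $w$ be a non-empty word.
\begin{itemize}
\item It is a \emph{loop} if there are $b\in\Sigma$ and $u\in\Sigma^*$ such that $uw^n\in L_b$ for all $n\geq0$.
\item It is \emph{elastic} if $w=w'cw''$ for some $c\in\Sigma$ and words $w',w''$ such that $c(w''w'c)^n\in L_c$ for some $n\geq1$. Otherwise it is \emph{rigid}.
\end{itemize}
\end{definition}

So $w$ is elastic when one of its edges can be stretched by a whole number of turns around $w$. Powers and cyclic shifts of a rigid word are rigid.

\subsection{Elastic Loops}

The next proof combines the words $czc\in L_c$ studied in~\cite{beh} with the gap condition of Theorem~\ref{thm:gap}. A related use of gap embeddings, for classes of graphs, appears in~\cite{dl}.

\begin{proposition}\label{prop:elastic}
Let $\X$ be a regular grammar all of whose loops are elastic. From $\X$, automata for the languages $L_a$ and a formula $A$, one can compute a stretching for $\X$ and $A$.
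\end{proposition}
\begin{proof}
Let $k=\md(A)$. Let $\Lambda_j$ be the union of the languages $L_{a_1}\cdots L_{a_i}$ with $0\leq i\leq j$. The \emph{address} of a node is the word on the path from the root to it. Let $\CC$ consist of the finite trees all of whose addresses are in $\Lambda_k$, and let $E_a=\RR_a$. These are MSO-definable by regularity, and (S2) is trivial. For every $y{:}B$ in a proof of $A$, the address of $y$ lies in $\Lambda_{k-\md(B)}$, by inspection of the rules. Every node carries a formula when it is created, so (S1) holds. We prove (S3) in three steps.

\emph{Step 1: reduced runs.} Fix a deterministic automaton for $\Lambda_k$. For a sequence $z$ of its transitions, write $\bar z$ for the underlying word. A \emph{redex} is a sequence $\tau z\tau$, with $\tau$ a transition, such that $\bar\tau\to^*\bar\tau\bar z\bar\tau$. Let $Q$ be the set of runs that start in the initial state, visit only accepting states, and have no redex as a factor. We claim that $Q$ is finite.

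The language $Q$ is regular and closed under prefixes. If it is infinite, it contains $z_0z^n$ for all $n$, for some $z_0$ and some non-empty $z$. No power of $z$ contains a redex, so $w=\bar z$ is rigid. Replacing $z$ by a power, we may assume that $w$ is idempotent in a finite monoid recognising all the $L_a$.

Now $\bar z_0w^k\in\Lambda_k$, and $k\geq1$ since $\Lambda_k$ is infinite. So $\bar z_0w^k$ is cut at no more than $k-1$ places into words from the languages $L_a$. One of the $k$ copies of $w$ is not cut, and lies in a piece $u\in L_b$. We can write $u=u'w^mw'$ with $m\geq1$ and $w=w'w''$. By idempotence,
\[
u(w''w')^n=u'w^{m+n}w'\in L_b\qquad\text{for all }n\geq0 .
\]
So $w''w'$ is a rigid loop, a contradiction.

\emph{Step 2: stacks.} Running the automaton down a tree of $\CC$ assigns a transition to each edge. We give each node $y$ a \emph{stack} $\st(y)\in Q$. The stack of the root is empty. Let $(x,y)$ be an edge with transition $\tau$. If $\st(x)\tau$ contains no redex, it is $\st(y)$. Otherwise it ends in a redex. We take the shortest such suffix $\tau z\tau$ and delete $z\tau$, obtaining a prefix of $\st(x)$ as $\st(y)$. In both cases $\st(y)$ ends in $\tau$, so the stacks are indeed runs in $Q$. Moreover $\st(y)$ depends only on $\st(x)$ and $\tau$.

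Let $y$ be entered by a $c$-edge, and let $y'$ be $y$ or a descendant of $y$. Suppose that no stack on the path from $y$ to $y'$ is shorter than $\st(y)$. Then
\begin{equation}\label{eq:stack}
\st(y')=\st(y)\,z\quad\text{for some $z$ with}\quad c\,\bar z\to^*c\,\word(y,y').
\end{equation}
This is proved by induction on the path, and is clear for $y'=y$. Suppose the path is extended by an edge with transition $\tau$. If nothing is deleted, we replace $z$ by $z\tau$. Otherwise the assumption on lengths shows that the new stack is $\st(y)z'$, where $z\tau=z'z''\tau$ and $\tau z''\tau$ is a redex. The last letter of $c\,\bar z'$ is $\bar\tau$. Hence $c\,\bar z'\to^*c\,\bar z\,\bar\tau\to^*c\,\word(y,y')\,\bar\tau$, as required.

\emph{Step 3: the map.} Subdivide each edge of a coloured tree by a \emph{midpoint}, labelled with the transition of that edge. Label each original node by its stack and its colour. By Step~1 there are finitely many labels. Order them linearly so that shorter stacks come before longer ones, and transitions come last.

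Given an infinite sequence of coloured trees, apply Theorem~\ref{thm:gap} to their subdivisions, obtaining $i<j$ and $f$. Let $(x,y)$ be a $c$-edge of $t_i$, with midpoint $m$ and transition $\tau$. By the gap condition, no original node lies strictly between $f(x)$ and $f(m)$. So $f(m)$ is the midpoint of an edge $(f(x),y_1)$ with transition $\tau$. Since $\st(f(x))=\st(x)$, we get $\st(y_1)=\st(y)=\st(f(y))$.

The node $f(y)$ is $y_1$ or a descendant of it. By the gap condition for $(m,y)$, no stack on the path from $y_1$ to $f(y)$ is shorter than $\st(y_1)$. So \eqref{eq:stack} holds for $y_1$ and $f(y)$ with $z$ empty, which gives
\[
\word(f(x),f(y))=c\,\word(y_1,f(y))\in L_c .
\]
The restriction of $f$ to the original nodes is thus a colour-preserving $E$-map.
\end{proof}

\subsection{Rigid Loops}

Along a rigid loop, a node can share a proposition with one child without sharing it with the rest of the tree. This lets a formula compose substitutions of intuitionistic propositional logic. We first code words by such substitutions. The coding uses the familiar technique of describing a point of a Kripke frame by the points it does and does not see~\cite{cz}.

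\begin{definition}
For $v\in\{1,2\}^*$, $c\in\{1,2\}$ and $j\in\mathbb Z/5\mathbb Z$, define formulas in the atoms $\vec p=(p_0,\dots,p_4)$ by
\[
F^\varepsilon_j=p_j,\qquad
F^{vc}_j=\Bigl(\bigwedge_{i\notin\{j,j+c\}}F^v_i\Bigr)\IMP\bigl(F^v_j\vee F^v_{j+c}\bigr).
\]
\end{definition}

Substituting $F^v_i$ for each $p_i$ in $F^{v'}_j$ gives $F^{vv'}_j$.

\begin{lemma}\label{lem:code}
If $v\neq v'$, then $F^v_0\IFF F^{v'}_0$ is not intuitionistically valid.
\end{lemma}
\begin{proof}
By symmetry, assume that $v'$ is not a prefix of $v=c_1\dots c_n$. Take the points $(k,j)$ with $0\leq k\leq n$ and $j\in\mathbb Z/5\mathbb Z$. The order is generated by
\[
(k,j)\leq(k-1,j),\qquad(k,j)\leq(k-1,j+c_k).
\]
Let $p_j$ fail exactly at the points $\leq(0,j)$.

For a point $z$, put $N_k(z)=\{i:z\leq(k,i)\}$. If the first coordinate of $z$ is at most $k$, this set has at most one element. If $z=(k+1,j)$, it is $\{j,j+c_{k+1}\}$. The ten pairs $\{j,j+c\}$ are all distinct. So if the first coordinate of $z$ is at least $k+2$, then $N_k(z)$ includes two distinct pairs and has at least three elements.

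Suppose that, for every $j$, the formula $F_j^{c_1\dots c_k}$ fails exactly at the points $\leq(k,j)$. Then $F_j^{c_1\dots c_kc}$ fails exactly at the points $\leq z$ for some $z$ with $N_k(z)=\{j,j+c\}$. If $k<n$ and $c=c_{k+1}$, the only such $z$ is $(k+1,j)$. Otherwise there is none, and all five formulas hold everywhere. They then also hold everywhere for all extensions of the word $c_1\dots c_kc$.

By induction, $F^v_0$ fails at $(n,0)$, while $F^{v'}_0$ holds everywhere.
\end{proof}

\begin{proposition}\label{prop:rigid}
If a grammar $\X$, regular or not, has a rigid loop, then $\IK(\X)$ is undecidable.
\end{proposition}
\begin{proof}
Let $w=c_1\dots c_N$ be rigid, with $uw^n\in L_b$ for all $n\geq0$. Replacing $w$ by $w^2$, we may assume $N\geq2$.

We reduce from Post's correspondence problem~\cite{post}. An instance is a list of pairs $(\alpha_i,\beta_i)$, $1\leq i\leq m$, of words over $\{1,2\}$. For $s=i_1\dots i_n$, put $\alpha_s=\alpha_{i_1}\dots\alpha_{i_n}$, and similarly $\beta_s$. It is undecidable whether $\alpha_s=\beta_s$ for some non-empty $s$.

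Let $V$ consist of the eleven atoms $p_0,\dots,p_4,q_0,\dots,q_4,g$, and define
\[
\sigma_i(p_j)=F_j^{\alpha_i}(\vec p),\qquad
\sigma_i(q_j)=F_j^{\beta_i}(\vec q),\qquad
\sigma_i(g)=g .
\]
For $r\in V$, let $r^i_1=\sigma_i(r)$, and let $r^i_k=r$ for $1<k\leq N$. Take further atoms $e$ and $e^i_k$. For $k=N,\dots,1$, define
\begin{align*}
H^i_N&=e\wedge\bigl((p_0\IFF q_0)\IMP g\bigr),\\
H^i_{k-1}&=\DIA_{c_k}(e^i_k\wedge H^i_k)\wedge
\bigwedge_{r\in V}\Bigl(\bigl(\DIA_{c_k}(e^i_k\wedge r)\IMP r^i_k\bigr)\wedge
\bigl(r^i_k\IMP\Box_{c_k}(e^i_k\IMP r)\bigr)\Bigr),\\
A&=\Box_b\Bigl(e\IMP\bigwedge_iH^i_0\Bigr)\IMP
\Box_u\Bigl(\bigl(e\wedge\bigwedge_j(p_j\IFF q_j)\bigr)\IMP g\Bigr).
\end{align*}
We show that $A\in\IK(\X)$ iff the instance has a solution.

\emph{Suppose that $s=i_1\dots i_n$ is a solution.} We reason in intuitionistic first-order logic from $\X$. From $H^i_{k-1}(y)$ we obtain $z$ with $yR_{c_k}z$, $H^i_k(z)$, and $r(z)\IFF r^i_k(y)$ for all $r\in V$. So from $H^i_0(y)$ we obtain a $w$-path from $y$ to some $z$ with $H^i_N(z)$, and $r(z)\IFF\sigma_i(r)(y)$ for all $r\in V$.

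Assume the antecedent of $A$ at $x$. Let $y_0$ be reached from $x$ by a $u$-path, with $e(y_0)$ and $p_j(y_0)\IFF q_j(y_0)$ for all $j$. Every node reached from $y_0$ by a power of $w$ is an $R_b$-successor of $x$. So if it satisfies $e$, it satisfies all the $H^i_0$. Using $H^{i_1}_0,\dots,H^{i_n}_0$ in turn, we reach $y_n$ with $H_N^{i_n}(y_n)$ and
\[
p_0(y_n)\IFF F_0^{\alpha_s}(\vec p)(y_0),\qquad
q_0(y_n)\IFF F_0^{\beta_s}(\vec q)(y_0),\qquad
g(y_n)\IFF g(y_0).
\]
As $\alpha_s=\beta_s$, we get $p_0(y_n)\IFF q_0(y_n)$. This gives $g(y_n)$, and hence $g(y_0)$.

\emph{Suppose that there is no solution.} For each non-empty $s$, Lemma~\ref{lem:code} gives a propositional Kripke model refuting $F_0^{\alpha_s}(\vec p)\IFF F_0^{\beta_s}(\vec p)$. Let $W$ be the disjoint union of these models, with a new least point $o$ at which no atom holds. All the equivalences fail at $o$.

Build a tree $t$ as follows. A $u$-path leads from the root to a node $y_\varepsilon$. For every $s$ and $i$, a new $w$-path $\pi_{s,i}$ leads from $y_s$ to $y_{si}$. Number its nodes $0,\dots,N$. We define a first-order Kripke model on $W$ with the same graph $\hat t$ at every point, so that $\X$ is forced. At each node, an atom is interpreted by an upward closed subset of $W$:
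\begin{itemize}
\item $e$ is $W$ at the nodes $y_s$, and $e^i_k$ is $W$ at node $k$ of each path $\pi_{s,i}$;
\item at $y_s$, and at the inner nodes of the $w$-path leading to $y_s$ if $s$ is non-empty, $p_j$ is the truth set of $F_j^{\alpha_s}(\vec p)$, $q_j$ is the truth set of $F_j^{\beta_s}(\vec p)$, and $g$ is $W\setminus\{o\}$;
\item in all other cases the set is empty.
\end{itemize}
Then $H^i_N$ holds at $y_{si}$ throughout $W$, since $p_0\IFF q_0$ fails there at $o$.

Let $y$ and $z$ be nodes $k-1$ and $k$ of $\pi_{s,i}$. We claim that $z$ is the only $\RR_{c_k}$-successor of $y$ at which $e^i_k$ holds. Any such successor lies below $y$ at a distance $1+nN$ with $n\geq0$, because $N\geq2$. The word on the path to it is
\[
c_k\,(c_{k+1}\dots c_Nc_1\dots c_k)^n ,
\]
and it belongs to $L_{c_k}$. Rigidity gives $n=0$, and $z$ is the only child of $y$ at which $e^i_k$ holds.

By construction, $r$ has the same truth set at $z$ as $r^i_k$ has at $y$. By the claim and downward induction on $k$, the formula $H^i_k$ holds at node $k$ of $\pi_{s,i}$ throughout $W$. So the antecedent of $A$ holds at the root. Its consequent fails at $o$, as witnessed by $y_\varepsilon$. Hence $A\notin\IK(\X)$.
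\end{proof}

Together, the two propositions classify the regular grammars.

\begin{theorem}\label{thm:many}
Let $\X$ be a regular grammar, without converse modalities or seriality. Then $\IK(\X)$ is decidable iff every loop of $\X$ is elastic. Given automata for the languages $L_a$, it is decidable which case holds.
\end{theorem}
\begin{proof}
The equivalence follows from Proposition~\ref{prop:elastic}, Theorem~\ref{thm:decide} and Proposition~\ref{prop:rigid}.

For the last claim, compute a morphism $\varphi$ onto a finite monoid recognising all the $L_a$. Whether a non-empty $w$ is a loop can be read off from $\varphi(w)$. Whether a factorisation $w'cw''$ witnesses elasticity can be read off from $(\varphi(w'),c,\varphi(w''))$. So the loops and the elastic words form effectively regular languages, and their inclusion is decidable.
\end{proof}

\begin{corollary}
Let $\Sigma=\{a,b\}$ and $n\geq2$. The logic $\IK(\{b\to ba\})$ is undecidable. The logics $\IK(\{b\to ab\})$ and $\IK(\{b\to ba,\ a\to a^n\})$ are decidable.
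\end{corollary}
\begin{proof}
In the first grammar, $L_b=ba^*$ and $L_a=\{a\}$, so $a$ is a rigid loop. In the second, $L_b=a^*b$ and $L_a=\{a\}$, so there are no loops. In the third, $L_b=ba^*$ and $L_a=a(a^{n-1})^*$. Its loops are the positive powers of $a$, and these are elastic.
\end{proof}

\end{document}
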